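\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\K}{\mathcal K}
\allowdisplaybreaks

\begin{document}

\title[Sharp cost and loss of null controllability]{Sharp cost and loss of null controllability for two interacting populations with different degenerate dispersions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two age-structured populations on an interval which act on each other, disperse with coefficients $d_ix^{\alpha_i}$, $0\le\alpha_i<2$, and are driven by one localized control. The rates are bounded, and the action of the controlled population on the other has a fixed sign and stays away from zero on part of the control region. Let $m=(2-\min\alpha_i)/(2-\max\alpha_i)$. We prove that both populations can be extinguished above any given positive age in a small time $T$. The logarithm of the cost is at most of order $1/T$ if $m<2$, and $T^{-m/2}\log(1/T)$ if $m\ge2$. Both orders are attained, the second by small, time-independent, sign-changing interaction rates, whereas a cascade always has order $1/T$. When the second coefficient is $x^2\log^\sigma(e/x)$, $1<\sigma<2$, a small smooth sign-changing interaction can destroy this controllability even with a control on each population, although both associated cascades remain controllable with these two controls.
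\end{abstract}

\maketitle

\section{Introduction}

The object of this paper is the population system
\begin{equation}\label{sys}
\begin{aligned}
&y_t+y_a-(k_1(x)y_x)_x+\mu_1y+\mu_4p=\vartheta\chi_\omega&&\text{in }Q,\\
&p_t+p_a-(k_2(x)p_x)_x+\mu_2p+\mu_3y=0&&\text{in }Q,\\
&y(0,a,x)=y_0(a,x),\quad p(0,a,x)=p_0(a,x)&&\text{in }Q_A,\\
&y(t,0,x)=\int_0^A\beta_1y\,da,\quad p(t,0,x)=\int_0^A\beta_2p\,da&&\text{in }Q_T,
\end{aligned}
\end{equation}
with $Q=(0,T)\times Q_A$, $Q_A=(0,A)\times(0,1)$ and $Q_T=(0,T)\times(0,1)$. The unknowns are the densities of two populations at time $t$, age $a$ and gene type $x$. The mortalities $\mu_1,\mu_2$, the interaction rates $\mu_3,\mu_4$ and the fertilities $\beta_1,\beta_2$ are functions of $(t,a,x)$. The control $\vartheta$ acts on the first population in $\omega=(x_1,x_2)\Subset(0,1)$. The dispersion coefficients $k_i$ may vanish at $x=0$. We impose the Dirichlet condition at $x=1$. At $x=0$ we impose the Dirichlet condition if $1/k_i$ is integrable, and zero flux otherwise.

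For $0<T<\delta<A$, the control problem is to achieve
\begin{equation}\label{goal}
y(T,a,x)=p(T,a,x)=0\quad\text{a.e. in }(\delta,A)\times(0,1).
\end{equation}
Its cost $\K(T)$ is the least constant such that every pair of data in $L^2(Q_A)$ admits a control achieving \eqref{goal} with $\|\vartheta\|_{L^2}\le\K(T)\|(y_0,p_0)\|_{L^2}$.

Ainseba, Echarroudi and Maniar \cite{AEM} studied this problem for the cascade, that is, for $\mu_4=0$. Boutaayamou and Fragnelli \cite{BF} considered a cascade in non-divergence form. For a single population, see \cite{HT,MTZ}. The method of \cite{AEM} comes from the parabolic case \cite{AAHM1}. Each equation receives the Carleman weight of \cite{ACF} adapted to its own degeneracy, and one weight is made to dominate the other. In a prey--predator model, however, each species acts on the other, so the two weights have to be comparable. For parabolic systems without age, a common weight was found in \cite{AAHM2} when both equations are weakly degenerate. Systems with proportional diffusions and constant couplings are treated in \cite{AFM}.

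This leaves the question whether the cascade structure is only a convenience of the proof. For uniformly parabolic systems with smooth diffusion and a control in each equation, bounded zero-order terms never destroy null controllability, and the cost keeps the form $e^{C/T}$ \cite{FI,FZ}. The same form is known for a single degenerate equation controlled at the boundary \cite{CMV}. We show that, with two different degeneracies, a bounded interaction can change the order of the cost and can even destroy controllability.

Let $k_i=d_ix^{\alpha_i}$ with $d_i>0$ and $0\le\alpha_i<2$, and put
\begin{equation}\label{Theta}
m=\frac{2-\min(\alpha_1,\alpha_2)}{2-\max(\alpha_1,\alpha_2)},\qquad
\Theta(T)=\begin{cases}1/T&\text{if }m<2,\\ T^{-m/2}\log(1/T)&\text{if }m\ge2.\end{cases}
\end{equation}
Suppose that the rates are bounded and that $\mu_3$ has a fixed sign and stays away from zero on a subinterval of $\omega$. Theorem \ref{main} gives, for small $T$,
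\[
c/T\le\log\K(T)\le C\,\Theta(T),
\]
and the upper bound improves to $C/T$ for a cascade. If the youngest individuals are not fertile, all ages can be extinguished at a cost of the same order. For $m\ge2$, Theorem \ref{sharp} provides arbitrarily small interaction rates, independent of time, for which
\[
\log\K(T)\asymp T^{-m/2}\log(1/T)\qquad(T\to0).
\]
Thus the threshold $m=2$, the exponent and the logarithm are all exact. The law $e^{C/T}$ already fails for $k_1=1$, $k_2=x$, and the exponent $m/2$ can be arbitrarily large. Finally, Theorem \ref{failure} concerns $k_2=x^2\log^\sigma(e/x)$ with $1<\sigma<2$. Each parabolic equation is then null controllable in any time. Yet a small $C^\infty$ interaction makes the pair fail to be null controllable in every time, even with two controls, and it makes \eqref{goal} impossible for some data.

The rates in these examples change sign. We do not decide what happens for rates of a prescribed sign. Costs larger than $e^{C/T}$ are known for systems with fewer controls than equations, where they come from condensation of eigenvalues \cite{GO}. Our lower bounds have a different origin, since they persist when both equations are controlled.

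The upper bound uses two weights which differ by $O(\log\kappa)$, where $\kappa$ is the Carleman parameter. When $m\ge2$, they are combined with a polynomial time weight of degree about $\log\kappa$. For the lower bounds, the more degenerate component stays concentrated in a thin layer near $x=0$ while its frequency decreases. It excites a fast oscillation of the other component, which decays very quickly in space. This oscillation is used in turn to cut off the tails of the first component. The idea of exchanging solutions where one dominates the other goes back to Pli\'s \cite{Pl} and Meshkov \cite{Me}. Meshkov's construction was used in \cite{DZZ} to study how observability constants depend on the size of a potential.

Section \ref{s2} fixes the setting and establishes the Carleman estimate. Section \ref{s3} derives observability and null controllability. Section \ref{s4} contains the optimality and non-controllability results. Two auxiliary lemmas are proved in the appendix.

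\section{Well-posedness and Carleman estimates}\label{s2}

\subsection{Well-posedness and reduction to cohorts}

Unless otherwise stated, we assume that
\begin{equation}\label{H1}
k_i=d_ix^{\alpha_i},\quad d_i>0,\quad 0\le\alpha_i<2,\qquad \mu_j,\beta_i\in L^\infty((0,\infty)\times Q_A).
\end{equation}
We also assume that, for some $\mu_0>0$ and some nonempty open interval $\omega_1\Subset\omega$,
\begin{equation}\label{H2}
\mu_3\ge\mu_0\ \text{ on }(0,\infty)\times(0,A)\times\omega_1,\quad\text{or}\quad\mu_3\le-\mu_0\ \text{ on this set}.
\end{equation}
Unlabelled norms are $L^2$ norms, and $f\asymp g$ means $cg\le f\le Cg$.

Let $L_iw=(k_iw_x)_x$ be the self-adjoint operator in $L^2(0,1)$ defined by the form $\int k_iw_x^2\,dx$ and the boundary conditions above (see \cite{ACF}). Put $P_i=\partial_t-L_i$. Along each line $a-t=\mathrm{const}$, called a cohort, \eqref{sys} is a parabolic system. Solving along these lines reduces the birth laws to a Volterra equation with a bounded kernel. Hence, as in \cite{AEM,We}, \eqref{sys} has a unique solution in $C([0,T];L^2(Q_A)^2)$, which depends continuously on $(y_0,p_0,\vartheta)$.

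After reversing time, the adjoint system of a cohort has the form
\begin{equation}\label{adj}
P_1u+\mu_1u+\mu_3v=h_1,\qquad P_2v+\mu_2v+\mu_4u=h_2,
\end{equation}
with $h_1=h_2=0$. For the cohort of initial age $a$, the coefficients are $\mu_j(T-t,a+T-t,x)$. We write $W=(u,v)$. On a bounded time interval starting at $t_0$, we have the energy estimate
\begin{equation}\label{energy}
\sup_t\|W(t)\|+\|(\sqrt{k_1}u_x,\sqrt{k_2}v_x)\|\le C\big(\|W(t_0)\|+\|(h_1,h_2)\|\big).
\end{equation}
We call a function \emph{regular} if it belongs to $H^1_t(L^2)\cap L^2_t(D(L_i))$. Solutions of \eqref{adj} are regular away from the initial time.

The cohorts present at time $0$ are not affected by births. Let $I\subset(0,A-T)$ be an interval. By the usual duality, the cohorts with initial age in $I$ can be steered to zero at time $T$ with cost at most $K$ if and only if
\begin{equation}\label{dual}
\int_I\|W^a(T)\|^2\,da\le K^2\int_I\|u^a\|^2_{L^2((0,T)\times\omega)}\,da
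\end{equation}
for all families $W^a=(u^a,v^a)$ of homogeneous adjoint solutions with data in $L^2(I\times(0,1))^2$. Problem \eqref{goal} corresponds to $I=(\delta-T,A-T)$. If both equations are controlled in $\omega$, then $u^a$ is replaced by $W^a$ on the right.

\subsection{Carleman inequality results}

\begin{theorem}\label{carleman}
Assume \eqref{H1}. There are $C_0\ge1$ and $\tau_0>0$ with the following property. For $0<\tau\le\tau_0$ and $\kappa\ge C_0\Theta(\tau)$, there exist functions $\Phi_1,\Phi_2:[0,1]\to[0,6\kappa]$ and an even integer $N\in[2,\kappa]$ such that, with
\[
\varphi_i(t,x)=\Phi_i(x)-20\kappa(t/\tau)^N,
\]
every regular solution of \eqref{adj} compactly supported in $(-\tau,\tau)\times[0,1)$ satisfies
\begin{equation}\label{car}
\|e^{\varphi_1}u\|+\|e^{\varphi_2}v\|\le\|e^{\varphi_1}h_1\|+\|e^{\varphi_2}h_2\|.
\end{equation}
If $\mu_4=0$, then $\Theta(\tau)$ can be replaced by $1/\tau$. The constants depend on the rates only through their bounds.
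\end{theorem}

The proof rests on an estimate for one equation. Let $k=dx^\alpha$, $n=2/(2-\alpha)$ and $r=x^{1/n}$. Then
\begin{equation}\label{radial}
dx=nr^{n-1}dr,\qquad L=\frac d{n^2}\Delta,\qquad \Delta:=\partial_r^2+\frac{n-1}r\partial_r.
\end{equation}
Fix $\gamma\ge1$. If $\gamma=1$, let $\psi(s)=\sqrt{1+s^2}$. If $\gamma>1$, let $\psi$ be smooth, even and positive, with $\psi''>0$ and $\psi'(s)=\gamma s^{\gamma-1}$ for $s\ge1$. For parameters $D\ge1$ and $\kappa\ge2^\gamma D$, set
\begin{equation}\label{weights}
h=(D/\kappa)^{1/\gamma},\quad \Psi(r)=D\psi(r/h),\quad \Phi=\Psi+\frac{\Psi^2}\kappa,\quad \varrho=r+h,\quad E=\frac{\kappa^2\varrho^{2\gamma-2}}D.
\end{equation}

\begin{lemma}\label{wl}
On $0\le r\le1$, with constants depending only on $n$ and $\psi$:
\begin{enumerate}
\item[(i)] $\Phi\ge0$ and $|\Phi-\kappa(r^\gamma+r^{2\gamma})|\le CD$;
\item[(ii)] $\Phi'\asymp\kappa r\varrho^{\gamma-2}$; moreover $\Phi''\asymp\kappa\varrho^{\gamma-2}$ if $\gamma>1$, and $\Phi''\asymp\kappa(1+h^2\varrho^{-3})$ if $\gamma=1$;
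\item[(iii)] $\Phi''\le CE$ and $|\Delta^2\Phi|+|\Delta(\Phi'')|\le C\Phi''E/D$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\psi(s)-s^\gamma$ is bounded on $[0,\infty)$, which gives (i) and $\Psi\le C\kappa$. Part (ii) follows from
\[
\Phi'=\Psi'(1+2\Psi/\kappa),\qquad \Phi''=\Psi''(1+2\Psi/\kappa)+2\Psi'^2/\kappa.
\]
Since $\kappa\varrho^\gamma\ge D$, we have $\Phi''\le C\kappa\varrho^{\gamma-2}\le CE$. Since $\psi$ is smooth and even, scaling gives $|\Delta^2\Phi|+|\Delta(\Phi'')|\le C\kappa\varrho^{\gamma-4}$. Finally, (ii) yields $\Phi''E\ge cD\kappa\varrho^{\gamma-4}$. For $\gamma=1$, this last step uses $\kappa h=D$.
\end{proof}

\begin{proposition}\label{scalar}
There are $C$ and $D_0$, depending only on $d$, $n$ and $\psi$, such that the following holds for $D\ge D_0$. Let $\eta(t)$ be smooth and convex, and let $\varphi=\Phi-\eta$. Every regular $w$ compactly supported in $(-\tau,\tau)\times[0,1)$ satisfies
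\begin{equation}\label{sc}
\iint\Phi''(E+|\eta'|)e^{2\varphi}w^2\,dx\,dt\le C\|e^\varphi(\partial_t-L)w\|^2+C\iint\eta''e^{2\varphi}w^2\,dx\,dt.
\end{equation}
\end{proposition}

\begin{proof}
After rescaling time we may suppose that $L=\Delta$. Put $Z=e^\varphi w$. Then $e^\varphi(\partial_t-\Delta)w=\mathcal SZ+\mathcal AZ$, where
\[
\mathcal SZ=-\Delta Z-(\Phi'^2-\eta')Z,\qquad \mathcal AZ=Z_t+2\Phi'Z_r+(\Delta\Phi)Z.
\]
Let $G(t)=\int\Phi''(Z_r^2+\Phi'^2Z^2)\,dx$. Integration by parts gives
\begin{equation}\label{comm}
2\iint\mathcal SZ\,\mathcal AZ\,dx\,dt=4\int G\,dt-\iint(\Delta^2\Phi+\eta'')Z^2\,dx\,dt.
\end{equation}
To justify this at $r=0$, we may by density take for $w$ a cut-off finite sum of eigenfunctions with smooth coefficients in time. Then $Z$ is a smooth even function of $r$ if $n\ge2$, and $r^{2-n}$ times such a function if $n<2$. The boundary terms are bounded by multiples of $r^nZ_r^2$, $r^{n-1}|Z_r|(|Z|+|Z_t|)$ and $r^nZ^2$. All of these tend to zero.

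We claim that
\begin{equation}\label{unc}
\int\Phi''EZ^2\,dx\le CG.
\end{equation}
On $r\ge h$ we have $E\le C\Phi'^2$. On $r\le2h$ we have $\Phi''\asymp E\asymp\Gamma:=D/h^2$ and $\Phi'\asymp\Gamma r$. Let $\zeta$ equal $1$ for $r\le h$ and $0$ for $r\ge2h$, with $|\zeta'|\le C/h$. We have
\[
n\int(\zeta Z)^2dx=-2\int r\zeta Z(\zeta Z)_r\,dx,
\]
and $\Gamma\le\Gamma^2r^2$ for $r\ge h$. Therefore
\[
\Gamma\int_{r<h}Z^2dx\le C\int_{r<2h}(Z_r^2+\Gamma^2r^2Z^2)\,dx,
\]
which proves \eqref{unc}.

For large $D_0$, Lemma \ref{wl}(iii), \eqref{comm} and \eqref{unc} give
\begin{equation}\label{half}
\|\mathcal SZ\|^2+3\int G\,dt\le\|e^\varphi(\partial_t-\Delta)w\|^2+\iint\eta''Z^2\,dx\,dt.
\end{equation}
Next, at each fixed time,
\[
\eta'\int\Phi''Z^2dx=\int\Big(\Phi''Z\,\mathcal SZ-\Phi''Z_r^2+\Phi''\Phi'^2Z^2+\tfrac12\Delta(\Phi'')Z^2\Big)dx.
\]
By Lemma \ref{wl}(iii) and \eqref{unc}, the modulus of the right side is at most $\|\mathcal SZ(t)\|^2+CG(t)$. Together with \eqref{unc} and \eqref{half}, this proves \eqref{sc}.
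\end{proof}

\begin{proof}[Proof of Theorem \ref{carleman}]
Take $\eta=20\kappa(t/\tau)^N$ and put $\varsigma=1/(N-1)$. Since $\kappa\tau\ge1$,
\[
\eta''=\frac{N-1}\tau\Big(\frac{20N\kappa}\tau\Big)^{\varsigma}|\eta'|^{1-\varsigma}\le C\frac N\tau\Big(\frac{\kappa^2}E\Big)^\varsigma(E+|\eta'|).
\]
Hence the last term of \eqref{sc} is absorbed as soon as
\begin{equation}\label{cond}
\Phi''(E/\kappa^2)^\varsigma\ge C'N/\tau\quad\text{on }[0,1],
\end{equation}
with $C'$ a large constant. Since $E\ge c\Phi''$, we then obtain
\begin{equation}\label{gain}
(\inf\Phi'')\,\|e^\varphi w\|\le C\|e^\varphi(\partial_t-L)w\|.
\end{equation}

Let $\alpha_*=\min(\alpha_1,\alpha_2)$. Define $\Phi_i$ by \eqref{weights} in the variable $r_i=x^{1-\alpha_i/2}$, with exponent $\gamma_i=(2-\alpha_*)/(2-\alpha_i)\in\{1,m\}$. Then $r_i^{\gamma_i}=x^{1-\alpha_*/2}$ does not depend on $i$. By Lemma \ref{wl}(i), we have $|\Phi_1-\Phi_2|\le CD$, and $0\le\Phi_i\le3\kappa$ when $\kappa/D$ is large.

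\emph{Case $m<2$.} Take $D=D_0$, and fix $N$ so large that $(2m-2)\varsigma\le2-m$. By Lemma \ref{wl}(ii), both $\Phi_i''$ and the left side of \eqref{cond} are at least $c\kappa$. So \eqref{cond} holds for $\kappa\ge C_0/\tau$. The ratio of the two weights $e^{\varphi_i}$ is bounded. Adding the two estimates \eqref{gain}, we absorb all zero-order terms and obtain \eqref{car}.

\emph{Case $m\ge2$.} Take $D=\e\log\kappa$, with $\e$ so small that $e^{|\Phi_1-\Phi_2|}\le\kappa^{1/m}$. Take $N$ even with $\log\kappa\le N\le\log\kappa+2$. For both weights,
\[
\Phi_i''\ge c\,\kappa^{2/m}(\log\kappa)^{1-2/m}.
\]
Also $E\ge1$, so that $(E/\kappa^2)^\varsigma\ge c$. Thus \eqref{cond} holds if $(\kappa/\log\kappa)^{2/m}\ge C/\tau$, and this is true for all $\kappa\ge C_0\Theta(\tau)$. The gain in \eqref{gain} is at least $c\kappa^{2/m}$, while the coupling terms lose a factor at most $C\kappa^{1/m}$. They are again absorbed.

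\emph{Case $\mu_4=0$.} Take instead $\gamma_1=\gamma_2=1$, $D=D_0$ and $N=2$, and add $3\kappa$ to $\Phi_2$. Then \eqref{cond} holds for $\kappa\ge C_0/\tau$. Since $\Phi_1\le\Phi_2$, the only coupling term $\mu_3v$ is absorbed.
\end{proof}

\section{Observability inequality and null controllability results}\label{s3}

In this section $h_1=h_2=0$. Whenever $\mu_4=0$, the function $\Theta(T)$ may be replaced by $1/T$ throughout.

\begin{proposition}\label{obs}
Assume \eqref{H1} and \eqref{H2}. For small $T$, every solution of \eqref{adj} satisfies
\begin{equation}\label{obsineq}
\|W(T)\|\le e^{C\Theta(T)}\|u\|_{L^2((0,T)\times\omega)}.
\end{equation}
The constants depend on the rates only through their bounds and $\mu_0$.
\end{proposition}

\begin{proof}
\emph{Step 1: an interpolation inequality.} Let $W$ be a solution on $(-2\tau,2\tau)$, with $\tau$ small, and let $\kappa\ge C_0\Theta(\tau)$. Fix an interval $\omega'=(x',x'')\Subset\omega_1$ and put
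\[
\mathcal E=\|W(-2\tau)\|,\quad \mathcal O=\|u\|_{L^2((-2\tau,2\tau)\times\omega)},\quad X=\|(W,W_x)\|_{L^2((-\tau,\tau)\times\omega')}.
\]
Let $\chi(x)$ be smooth, equal to $1$ near $[0,x']$ and to $0$ near $[x'',1]$. Let $\theta\in C_c^\infty(-\tau,\tau)$ equal $1$ for $|t|\le\tau(1-\frac1{2N})$, with $|\theta'|\le CN/\tau\le C\kappa^2$.

On the support of $\theta'$ we have $\varphi_i\le-4\kappa$. On $Q'=(-\tau/4,\tau/4)\times(0,1)$ we have $\varphi_i\ge-2\kappa$. Applying Theorem \ref{carleman} to $\theta\chi W$, we get
\begin{equation}\label{left}
\|\chi W\|_{L^2(Q')}\le Ce^{8\kappa}X+C\kappa^2e^{-2\kappa}\mathcal E.
\end{equation}

On $(x',1)$ both operators are uniformly parabolic. We use the Carleman estimate of Fursikov and Imanuvilov \cite{FI}, with the dependence on time given in \cite{FZ}. It provides a positive function $b\in C([x',1])$, which can be taken the same for $P_1$ and $P_2$, such that
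\[
\iint\lambda^3e^{-2\lambda b}w^2\le C\iint e^{-2\lambda b}|P_iw|^2+C\iint_{x\in\omega'}\lambda^3e^{-2\lambda b}w^2,\qquad\lambda(t)=\frac{s\tau}{\tau^2-t^2}.
\]
This holds on $(-\tau,\tau)\times(x',1)$ for $\tau\le1$, all $s$ above a fixed constant, and all regular $w$ vanishing at $x'$ and $1$. Apply it to the two components of $(1-\chi)W$ and absorb the zero-order terms. This gives
\[
\|(1-\chi)W\|_{L^2(Q')}\le e^{C/\tau}X.
\]

By \eqref{energy}, $\|W(2\tau)\|\le C\tau^{-1/2}\|W\|_{L^2(Q')}$. By Lemma \ref{local} in the appendix, $X\le C\tau^{-1}\mathcal O^{1/4}\mathcal E^{3/4}$. We combine these bounds with \eqref{left} and use $1/\tau\le\kappa$ and Young's inequality. The result is
\begin{equation}\label{interp}
\|W(2\tau)\|\le e^{C_1\kappa}\mathcal O+e^{-\kappa}\|W(-2\tau)\|\qquad\text{for all }\kappa\ge C_0\Theta(\tau).
\end{equation}

\emph{Step 2: summation.} We use the telescoping argument of \cite{Mi,PW}. Let $\rho=1+1/(2C_1)$. Choose $q\in(0,1)$ so close to $1$ that $\Theta(q\tau)\le\rho\,\Theta(\tau)$ for small $\tau$. Put
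\[
t_j=q^jT,\qquad\kappa_j=\rho^jC_0\Theta\big((1-q)T/4\big),\qquad z_j=e^{-2C_1\kappa_j}\|W(t_j)\|.
\]
We may apply \eqref{interp} on $(t_{j+1},t_j)$ with $\kappa=\kappa_j$. It gives
\[
z_j\le z_{j+1}+e^{-C_1\kappa_j}\|u\|_{L^2((0,T)\times\omega)}.
\]
Since $z_j\to0$, summing over $j\ge0$ proves \eqref{obsineq}.
\end{proof}

\begin{theorem}\label{main}
Assume \eqref{H1} and \eqref{H2}, and let $0<\delta<A$.
\begin{enumerate}
\item[(i)] The cost $\K(T)$ is finite for every $T\in(0,\delta)$. For small $T$,
\[
c/T\le\log\K(T)\le C\,\Theta(T).
\]
If $\mu_4=0$, then $\log\K(T)\asymp1/T$ for all values of $\alpha_1$ and $\alpha_2$.
\item[(ii)] Suppose also that $\beta_1=\beta_2=0$ for $a<a_*$, where $0<a_*<A$. Then for every $T>0$ and all data there is a control such that $y(T)=p(T)=0$ in the whole of $Q_A$. Its optimal cost obeys the bounds in {\rm(i)} for small $T$.
\end{enumerate}
\end{theorem}

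\begin{proof}
(i) For small $T$, we integrate \eqref{obsineq} over the cohorts to obtain \eqref{dual} and the upper bound. For larger $T$, we act only during a short final interval.

For the lower bound, give every cohort the adjoint datum $(u_0,0)$, where $u_0\in C_c^\infty(0,x_1/2)$ and $\|u_0\|=1$. Then $\|W(T)\|\ge1/2$ for small $T$, uniformly over the cohorts. Let $f$ be Lipschitz, equal to $0$ on $(0,x_1/2)$ and to $1$ on $(x_1,1)$. The energy identity gives
\[
\frac d{dt}\|e^{sf}W\|^2\le C(1+s^2)\|e^{sf}W\|^2.
\]
Taking for $s$ a small multiple of $1/T$, we find $\|W(t)\|_{L^2(\omega)}\le Ce^{-c/T}$ for $t\le T$. The lower bound follows from \eqref{dual}.

(ii) Let $\tau\le\frac12\min(T,a_*)$ be small. On $(0,\tau)$, steer to zero the cohorts with initial age in $(0,A-\tau)$. At time $\tau$, only ages below $\tau$ remain. These individuals are not fertile during $(\tau,2\tau)$, so no birth occurs in that interval, and we steer them to zero at time $2\tau$. The total cost is at most $e^{C\Theta(\tau)}$, and for small $T$ we take $\tau=T/2$. The lower bound follows from (i).
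\end{proof}

\section{Optimality and non-controllability results}\label{s4}

\begin{theorem}\label{sharp}
Let $k_i=d_ix^{\alpha_i}$ with $m\ge2$, let $\mu_1=\mu_2=0$, and let $l\in\mathbb N$. There are rates $\mu_3,\mu_4\in C^l([0,A]\times[0,1])$, independent of $t$, of arbitrarily small $C^l$ norm and satisfying \eqref{H2}, such that
\[
\log\K(T)\asymp T^{-m/2}\log(1/T)\qquad(T\to0)
\]
for every $\delta\in(0,A)$ and all bounded fertilities. The lower bound remains true if both equations are controlled in $\omega$.
\end{theorem}

\begin{theorem}\label{failure}
Let $k_1=d_1x^{\alpha_1}$ with $0\le\alpha_1<2$, and let $k_2=x^2\log^\sigma(e/x)$ with $1<\sigma<2$. There are $\mu_3,\mu_4\in C^\infty([0,\infty)\times[0,1])$, arbitrarily small in any prescribed $C^l$ norm, such that the parabolic system
\begin{equation}\label{par}
P_1y+\mu_4(t,x)p=\vartheta_1\chi_\omega,\qquad P_2p+\mu_3(t,x)y=\vartheta_2\chi_\omega
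\end{equation}
is not null controllable in any time $T>0$. It becomes null controllable in every time if either $\mu_3$ or $\mu_4$ is replaced by zero.

For all $0<T<\delta<A$, the same two conclusions hold for problem \eqref{goal} with a control in each equation of \eqref{sys}, with rates $\mu_3(a,x)$, $\mu_4(a,x)$, $\mu_1=\mu_2=0$, and with any bounded fertilities.
\end{theorem}

Both theorems come from one construction. Let $k_1=d_1x^{\alpha_1}$, $n=2/(2-\alpha_1)$ and $r=x^{1/n}$. Let $k_2$ be smooth and positive on $(0,1]$. Suppose that to each large $R$ we attach an interval $J=[x_-,x_+]\subset(0,1)$. Define
\[
\ell=\frac12\int_J\frac{dx}{\sqrt{k_2}},\qquad s(x)=-1+\frac1\ell\int_{x_-}^x\frac{dx'}{\sqrt{k_2(x')}}\in[-1,1],\qquad\kappa=\frac{\log R}{r(x_+)}.
\]
We assume that
\begin{equation}\label{window}
R^{-1}\le\ell^2\le R,\qquad\kappa\ge R,\qquad|\partial_s^j\log x|+|\partial_s^j\log k_2|\le C_j\log R\ \text{ on }J\quad(j\ge0).
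\end{equation}
In particular $x_+\to0$, $x_-\ge R^{-C}$ and $\kappa\le R^C$.

\begin{proposition}\label{hidden}
Assume \eqref{window} and let $l\ge1$. There is $\e>0$ such that, for all large $R$, there exist real smooth functions $c_1,c_2$ on $[0,\e\ell^2]\times[0,1]$ and a real solution $W=(u,v)$ of
\[
P_1u+c_1v=0,\qquad P_2v+c_2u=0\qquad\text{in }[0,\e\ell^2]\times(0,1)
\]
with the following properties.
\begin{enumerate}
\item[(i)] The functions $c_1$, $c_2$ and $v$ vanish for $x\notin J$, and $\|c_i\|_{C^l}\le R^{-l}$. The function $u$ satisfies the boundary condition at $x=0$.
\item[(ii)] We have $1\le\|v(t)\|\le\|W(t)\|\le\exp(R^{2/3})$ for all $t\in[0,\e\ell^2]$.
\item[(iii)] For each $b\in(0,1)$ there is $c_b>0$ such that $|u|+|u_x|\le e^{-c_b\kappa}$ for $x\ge b$, once $R$ is large in terms of $b$.
\end{enumerate}
\end{proposition}

\begin{proof}
The number $\e\in(0,1)$ is chosen at the end, and $R$ is large in terms of $\e$. We write $f=O_*(g)$ if each derivative of $f$ of order $j\ge0$ is bounded by $R^{C_j}g$ for large $R$. Here the $C_j$, like all exponents denoted by $C$ below, are \emph{independent of $\e$}. Put $t'=t/\ell^2\in[0,\e]$. By \eqref{window}, the notation $O_*$ has the same meaning on $J$ in the variables $(t,x)$ and $(t',s)$.

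\emph{Step 1: a solution of the heat equation which stays concentrated.} Set
\[
\Lambda=\frac{\log R}{8\e},\qquad\xi_t=R^{1/4}e^{-\Lambda t'}\in[R^{1/8},R^{1/4}],\qquad S=\frac{\xi_t^2}\Lambda\ge R^{1/5}.
\]
With $F(\zeta)=\zeta^2(\frac12-\log\zeta)$, define for $\xi>0$
\[
f_t(\xi)=\exp\big(SF(\xi/\xi_t)\big),\qquad\text{so that}\qquad f_t(\xi)=f_0(\xi)e^{-t'\xi^2}.
\]
Let $\Xi=[\frac12R^{1/8},2R^{1/4}]$ and
\[
M(t)=\int_\Xi f_t(\xi)\,d\xi,\qquad w_0(t,z)=\int_\Xi\cos(\xi z)f_t(\xi)\,d\xi.
\]
Then $\partial_{t'}w_0=\partial_z^2w_0$, $w_0(t,0)=M(t)$ and $w_0=O_*(M)$. Moreover,
\begin{equation}\label{mass}
M(t)\le M(0)\le e^{4\sqrt R}M(t).
\end{equation}
We claim that, with $B=1/(8000\e)$,
\begin{equation}\label{tail}
w_0=O_*(R^{-2B}M)\quad\text{for }|z|\ge1/4.
\end{equation}

On $(0,\infty)$, the function $F$ has a unique maximum $F(1)=1/2$, which is nondegenerate, and $F(\zeta)\le-\zeta^2$ for large $\zeta$. Hence the complement of $[\xi_t/2,2\xi_t]$ contributes at most $e^{-cS}M$ to any fixed moment of $f_t$. It therefore suffices to estimate
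\[
\int_0^\infty\xi^je^{i\xi z}f_t(\xi)\,d\xi\qquad\text{for }z\ge1/4.
\]
Rotate the half-line by the small angle $\theta=\Lambda/(20\xi_t)$, and write $\xi=\rho e^{i\theta}\xi'$ with $\rho=e^{\theta\tan2\theta}$ and $\xi'>0$. For $\zeta>0$,
\[
\operatorname{Re}F(\rho e^{i\theta}\zeta)=\rho^2\cos(2\theta)F(\zeta)\le F(\zeta)+\tfrac32\theta^2,
\]
because $1\le\rho^2\cos2\theta\le1+3\theta^2$. Thus $|f_t(\xi)|\le e^{3\Lambda/800}f_t(\xi')$. For $\xi'\ge\xi_t/2$ we have $|e^{i\xi z}|\le e^{-\Lambda/170}$. The remaining values of $\xi'$ contribute a relative amount at most $e^{\Lambda-cS}$. Since $\frac1{170}-\frac3{800}>\frac1{500}$ and $e^{-\Lambda/500}=R^{-2B}$, the claim \eqref{tail} follows.

\emph{Step 2: transfer to the second equation.} On $J$, the function $\tilde v=k_2^{-1/4}w$ solves $P_2\tilde v=0$ if and only if
\[
\partial_{t'}w=w_{ss}-V(s)w,\qquad V=k_2^{-1/4}\partial_s^2(k_2^{1/4}).
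\]
By \eqref{window}, $|V^{(j)}|\le C_j\log^2R$. The classical transformation operator \cite[Ch.~1]{Ma} gives the solution
\begin{equation}\label{trans}
w(t,s)=w_0(t,s)+\int_{-s}^sH\Big(\frac{s+z}2,\frac{s-z}2\Big)w_0(t,z)\,dz,
\end{equation}
where $H$ is defined for $|s_1|+|s_2|\le1$ by
\[
H(s_1,s_2)=\frac12\int_0^{s_1}V+\int_0^{s_1}\!\!\int_0^{s_2}V(z_1+z_2)H(z_1,z_2)\,dz_2\,dz_1.
\]
Iteration gives $|H|\le\|V\|_\infty\exp(2\|V\|_\infty^{1/2})$. Differentiating the integral equation costs only powers of $\log R$. Hence each derivative of $H$ is at most $R^C$ for large $R$, with $C$ independent of the order. In particular $w=O_*(M)$, and $w(t,0)=M(t)$.

For $|s|\ge1/2$, split the integral in \eqref{trans} with a fixed cut-off supported in $|z|<1/2$ and equal to $1$ for $|z|\le1/4$. The outer part is covered by \eqref{tail}. In the inner part, integrate by parts in $z$ against $\cos(\xi z)$. Each integration gains a factor $1/\xi\le2R^{-1/8}$, so this part and its derivatives are smaller than $M$ times any fixed power of $1/R$. We conclude that
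\begin{equation}\label{vtail}
\tilde v=O_*(R^{-2B}M)\ \text{ for }|s|\ge\tfrac12,\qquad\tilde v\ge R^{-C}M\ \text{ on }J_0,
\end{equation}
where $J_0\subset\{|s|<1/4\}$ is an interval of length $R^{-C}$ around the point $s=0$.

\emph{Step 3: fast oscillations for the first equation.} Put $\hat d=d_1/n^2$, $\Omega=\hat d\kappa^2$ and $\nu=|n/2-1|$. For $\xi\in\Xi$ we have $\xi^2/\ell^2\le4R^{3/2}$, so
\[
q(\xi):=\Big(i\kappa^2-\frac{\xi^2}{\hat d\ell^2}\Big)^{1/2}=e^{i\pi/4}\kappa\big(1+O(R^{-1/2})\big).
\]
Using the modified Bessel functions, define
\[
U^-=r^{1-n/2}\int_\Xi I_\nu(qr)f_t\,d\xi,\qquad U^+=r^{1-n/2}\int_\Xi K_\nu(qr)f_t\,d\xi,\qquad u^\pm=\operatorname{Re}(e^{i\Omega t}U^\pm).
\]
By \eqref{radial}, $L_1U^\pm=i\Omega U^\pm+U^\pm_t$, that is, $P_1u^\pm=0$. The function $u^-$ satisfies the boundary condition at $0$.

In the sector $|\arg\zeta-\pi/4|\le\pi/8$, the functions $I_\nu$ and $K_\nu$ have no zeros, and their logarithmic derivatives are $O(1+1/|\zeta|)$. For $x\le x_+$ we have $\kappa r\le\log R$. So the Bessel factors above do not depend on $\xi$, up to a factor $1+O(R^{-1/2}\log R)$. It follows that
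\[
|U_t^\pm|\le CR^{3/2}|U^\pm|\le\tfrac12\Omega|U^\pm|\quad\text{on }(0,x_+],
\]
and that $U^\pm=O_*(M)$ and $|U^\pm|\ge R^{-C}M$ on $[x_-/2,x_+]$.

At $x=x_-$, the equation gives
\[
\operatorname{Im}\big(k_1U_x^-\overline{U^-}\big)=\int_0^{x_-}\operatorname{Im}\big((i\Omega U^-+U_t^-)\overline{U^-}\big)dx\ge\frac\Omega2\int_0^{x_-}|U^-|^2dx\ge R^{-C}M^2.
\]
At $x=x_+$ we have $\kappa r=\log R\to\infty$, so that $U_x^+/U^+=-\kappa r_x(e^{i\pi/4}+o(1))$. Thus $|\operatorname{Im}(U_x^\pm\overline{U^\pm})|\ge R^{-C}M^2$ at $x_\pm$. This quantity is the Wronskian of the real and imaginary parts of $e^{i\Omega t}U^\pm$. Together with $U^\pm=O_*(M)$, this yields
\begin{equation}\label{nondeg}
(u^\pm)^2+(u_x^\pm)^2\ge R^{-C}M^2\quad\text{on }J_\pm,
\end{equation}
where $J_\pm\subset J\cap\{|s|\ge1/2\}$ is an interval of length $R^{-C}$ with endpoint $x_\pm$.

\emph{Step 4: the interaction.} Join $u^-$ on the left of $J_0$ to $u^+$ on its right, using a partition of unity which is $O_*(1)$. Call the result $u$. Then $P_1u=O_*(M)$, and $P_1u$ is supported in $J_0$.

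Let $\chi=O_*(1)$ be smooth, supported in the interior of $J$ and equal to $1$ between $J_-$ and $J_+$. By \eqref{vtail}, the function $f=P_2(R^B\chi\tilde v)$ is $O_*(R^{-B}M)$, and it is supported in $J_-\cup J_+$. It need not vanish where $u$ does, so we add a correction. Put
\[
g=\frac f{2k_2(u^2+u_x^2)}\ \text{ on }J_-\cup J_+,\qquad g=0\ \text{ elsewhere},\qquad v=R^B\chi\tilde v+u^2g.
\]
By \eqref{nondeg}, $g=O_*(R^{-B}/M)$. Since $P_2(u^2)=2uP_2u-2k_2u_x^2$, we find
\[
P_2v=u\,\big(2k_2ug+2gP_2u-4k_2u_xg_x+uP_2g\big).
\]
Let $-c_2$ be the expression in parentheses. Let $c_1=-P_1u/v$ on $J_0$, where $v=R^B\tilde v\ge R^{B-C}M$, and $c_1=0$ elsewhere. Both functions are smooth and $O_*(R^{-B})$, and $(u,v)$ solves the system. Choosing $\e$ small, hence $B$ large, gives (i).

For $x\ge x_+$ we have $|K_\nu(qr)|+|K_\nu'(qr)|\le Ce^{-\kappa r/2}$. Also,
\[
R^{-C}M(t)\le\|v(t)\|\le\|W(t)\|\le R^{B+C}M(t).
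\]
Divide $W$ by $R^{-C}M(\e\ell^2)$. Then (ii) and (iii) follow from \eqref{mass} and $\kappa\ge R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
The upper bound is contained in Theorem \ref{main}. For the lower bound we observe both components, so we may number them so that $\alpha_1\le\alpha_2$.

Let $\ell=R^{-1/2}$ and $J=\{x:\ell\le\int_0^xk_2^{-1/2}\le3\ell\}$. On $J$, the variable $x$ is a constant multiple of $(\ell(2+s))^{2/(2-\alpha_2)}$. Hence
\[
\kappa\asymp R^{m/2}\log R.
\]
Since $m\ge2$, the conditions \eqref{window} hold for large $R$.

Apply Proposition \ref{hidden} with $l+1$ in place of $l$, and with $R=R_j=\e2^j$ for $j\ge j_0$. Its time interval then has length $2^{-j}$. Let $a_j=A-2^{-j}$. Let $\theta_j\in C_c^\infty(a_{j-1},a_j)$ be a rescaled fixed cut-off, equal to $1$ on the middle half of this interval. Set
\[
(\mu_3,\mu_4)(a,x)=\sum_{j\ge j_0}\theta_j(a)\,\big(c_1^{(j)},c_2^{(j)}\big)(a_j-a,x).
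\]
The $j$th term has $C^l$ norm $O(1/R_j)$. So the sum is $C^l$, and it is as small as we wish when $j_0$ is large. To the rate through which the controlled population acts on the other, we add a small smooth function of $x$ supported in $\omega$ and positive on $\overline{\omega_1}$. Then \eqref{H2} holds.

Given a small $T$, choose $j$ with $2^{-j-3}<T\le2^{-j-2}$. There is an interval of cohorts whose ages stay in the middle half of $(a_{j-1},a_j)$ during $(0,T)$. For each of them, take the corresponding time translate of $W^{(j)}$ and multiply it by a cut-off equal to $1$ for $x\le x_1/2$ and to $0$ for $x\ge x_1$. By Proposition \ref{hidden}(iii), the product solves the adjoint system up to a source of size $Ce^{-c\kappa}$. By \eqref{energy}, the exact solution $W^a$ with the same initial value satisfies
\[
\|W^a\|_{L^2((0,T)\times\omega)}\le Ce^{-c\kappa},\qquad\|W^a(T)\|\ge\tfrac12.
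\]
Now \eqref{dual} gives $\log\K(T)\ge c\kappa$, and $\kappa\asymp T^{-m/2}\log(1/T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{failure}]
Put $Y=\log(e/x)$, $Y_0=2n\log R$ and $J=\{Y_0\le Y\le2Y_0\}$. Then $Y/Y_0$ is a fixed smooth function of $s$, and
\[
\ell\asymp(\log R)^{1-\sigma/2},\qquad\kappa\asymp R^2\log R.
\]
So \eqref{window} holds, and now $\ell\to\infty$.

For each $j\ge1$, apply Proposition \ref{hidden} with $l=j$ and with $R=R_j$ so large that $\e\ell^2\ge j+1$. Let $\theta$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/2,\infty)$. Set
\[
(\mu_3,\mu_4)(t,x)=\sum_{j\ge1}\theta(t-j)\,\big(c_1^{(j)},c_2^{(j)}\big)(j+1-t,x).
\]
We choose the $R_j$ successively. Let $b_j>0$ be such that $2b_j$ lies to the left of $\omega$ and of the intervals $J$ already used. Let $\chi_j(x)$ be a cut-off equal to $1$ for $x\le b_j$ and to $0$ for $x\ge2b_j$. Take $R_j$ so large that:
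\begin{itemize}
\item its interval $J$ lies in $(0,b_j)$, and $|[L_1,\chi_j]u^{(j)}|\le2^{-j}$;
\item the $j$th term of the series has $C^j$ norm at most $2^{-j}\exp(-R_i^{2/3})$ for every $i<j$.
\end{itemize}
The sum is then smooth. After dropping finitely many terms, it is as small as we wish in any given $C^l$ norm.

On $0\le t\le j$, the function $\chi_jW^{(j)}(j+1-t)$ solves the backward adjoint of \eqref{par} up to a source of size $C2^{-j}$. Indeed, the earlier terms of the series vanish on its support, and the later ones are controlled by Proposition \ref{hidden}(ii). This function vanishes on $\omega$ and has norm at least $1$ at each time.

Fix any bounded interval of $[0,\infty)$ and let $j\to\infty$. By \eqref{energy}, we obtain exact adjoint solutions on this interval whose norms stay above $1/2$ and whose restrictions to $\omega$ tend to zero. No observability inequality can hold, so \eqref{par} is not null controllable in any time. Reading $t$ as the age, the same solutions contradict \eqref{dual} for every $K$.

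Finally, suppose that one of the two couplings is zero. Each scalar equation is null controllable in any time: the first by \cite{ACF,FI}, the second by Lemma \ref{flat}. Steer the autonomous component to zero on $(0,T/2)$, and then the other on $(T/2,T)$. The cost depends on the remaining coupling only through its bound. It is therefore uniform over the cohorts, and the two-control form of \eqref{dual} holds.
\end{proof}

\section{Appendix}

The first lemma combines Caccioppoli's inequality with the usual local elimination of the unobserved component (compare \cite{AEM,AAHM1}).

\begin{lemma}\label{local}
In the setting of Step 1 of the proof of Proposition \ref{obs}, we have
\[
X\le C\tau^{-1}\mathcal O^{1/4}\mathcal E^{3/4}.
\]
\end{lemma}

\begin{proof}
Let $\zeta$ and $\tilde\zeta$ be cut-offs supported in $(-2\tau,2\tau)\times\omega_1$, with time derivatives $O(1/\tau)$ and bounded space derivatives. We take $\tilde\zeta=1$ on $(-\tau,\tau)\times\omega'$ and $\zeta=1$ on the support of $\tilde\zeta$. By \eqref{energy}, the $L^2$ norms of $W$ and $W_x$ on the support of $\zeta$ are at most $C\mathcal E$, and $\mathcal O\le C\mathcal E$.

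Multiplying the first equation of \eqref{adj} by $\zeta^2u$ gives $\|\zeta u_x\|^2\le C\tau^{-1}\mathcal O\mathcal E$. Now multiply the first equation by $\zeta^2v$, the second by $\zeta^2u$, and add:
\[
\iint\mu_3\zeta^2v^2=\iint\Big((\zeta^2)_tuv-k_1u_x(\zeta^2v)_x-k_2v_x(\zeta^2u)_x-\zeta^2(\mu_1+\mu_2)uv-\zeta^2\mu_4u^2\Big).
\]
By \eqref{H2},
\[
\mu_0\|\zeta v\|^2\le C\mathcal E\big(\tau^{-1}\mathcal O+\|\zeta u_x\|\big)\le C\tau^{-1}\mathcal O^{1/2}\mathcal E^{3/2}.
\]
Finally, multiplying the system by $\tilde\zeta^2W$ gives $\|\tilde\zeta W_x\|^2\le C\tau^{-1}\|\zeta W\|^2$. The lemma follows.
\end{proof}

The second lemma uses the flatness method of \cite{MRR,BLR}. We give a proof because the assumption of \cite{BLR}, that $x/k\in L^p$ for some $p>1$, fails here.

\begin{lemma}\label{flat}
Let $k=x^2Y^\sigma$, with $Y=\log(e/x)$ and $1<\sigma<2$. The equation $p_t-(kp_x)_x=\vartheta\chi_\omega$ is null controllable in $L^2(0,1)$ in every time $T>0$.
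\end{lemma}

\begin{proof}
The function $k$ is increasing, and
\[
G(x):=\int_0^x\frac{z\,dz}{k(z)}=\frac{Y^{1-\sigma}}{\sigma-1}.
\]
Define $g_0=1$ and $g_j(x)=\int_0^xk(z)^{-1}\int_0^zg_{j-1}(z')\,dz'dz$. These functions are nondecreasing, satisfy $0\le g_j\le G^j/j!$, have zero flux at $0$, and obey $(kg_j')'=g_{j-1}$. Hence $\phi(x,\lambda)=\sum_j\lambda^jg_j(x)$ solves $(k\phi_x)_x=\lambda\phi$.

For $\lambda>0$, the function $\zeta=k\phi_x/\phi$ satisfies $\zeta'=\lambda-\zeta^2/k$ and $\zeta(0)=0$. Thus $\zeta\le\lambda x$. Since $k$ is increasing, comparison also gives $\zeta\le\sqrt{\lambda k}$. Therefore
\[
\log\phi(1,\lambda)\le\int_1^\infty\min\big(\lambda Y^{-\sigma},\sqrt\lambda\,Y^{-\sigma/2}\big)\,dY\le C\lambda^{1/\sigma}.
\]
Taking $\lambda=j^\sigma$, we obtain
\begin{equation}\label{gj}
0\le g_j\le C^jj^{-\sigma j}\qquad(j\ge1).
\end{equation}

The Green function of $-L$ is $\int_{\max(x,x')}^1dz/k$, and its trace is $G(1)<\infty$. So the spectrum of $-L$ consists of eigenvalues $\lambda_i>0$ with $\sum1/\lambda_i<\infty$. The eigenfunctions have zero flux at $0$, so they are multiples of $\phi(\cdot,-\lambda_i)$.

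To bound these from below, let $\lambda\ge1$, $\phi=\phi(\cdot,-\lambda)$ and $h=-k\phi_x/(x\phi)$. Then $h(0^+)=\lambda$ and $(xh)'=\lambda+h^2Y^{-\sigma}$. A continuity argument gives $0\le h\le2\lambda$ and $\phi\ge e^{-2\lambda G}$ on the interval where $Y^\sigma\ge5\lambda$. Consequently,
\[
\|\phi(\cdot,-\lambda)\|\ge\exp(-C\lambda^{1/\sigma}).
\]

The free solution with datum $p_0$ is thus $\sum_ib_ie^{-\lambda_it}\phi(x,-\lambda_i)$, where $|b_i|\le C\exp(C\lambda_i^{1/\sigma})\|p_0\|$. The function $f(t)=\sum_ib_ie^{-\lambda_it}$ is analytic for $t>0$. By absolute convergence, the free solution equals $\sum_jf^{(j)}(t)g_j(x)$.

Let $\theta$ be a Gevrey function of order in $(1,\sigma)$, equal to $1$ for $t\le T/3$ and to $0$ for $t\ge2T/3$. By \eqref{gj}, the series
\[
p^\flat=\sum_j(\theta f)^{(j)}(t)\,g_j(x)
\]
converges and solves the homogeneous equation with zero flux at $0$. It coincides with the free solution for $t\le T/3$, and it vanishes at time $T$.

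On $(x_1,1)$ the equation is uniformly parabolic. By \cite{FI}, it has a Dirichlet solution $p^\sharp$, controlled from $\omega$, which joins the restriction of $p_0$ to zero. Let $\chi$ be smooth, equal to $1$ near $[0,x_1]$ and to $0$ near $[x_2,1]$. Then $\chi p^\flat+(1-\chi)p^\sharp$ joins $p_0$ to zero, and its source is square integrable and supported in $\omega$.
\end{proof}

\end{document}
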